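\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}.\ }

\title{Exponential Backoff on Conflict Graphs:\\ Implicit Admission Control by Token Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential backoff with saturated sources on a finite conflict graph. A source that has suffered $x$ successive collisions transmits with probability $p_0\alpha^x$, with no carrier sensing and no cap on $x$. Assuming $\alpha<p_0^2<1$, a condition that does not involve the graph, we determine which sets of sources the protocol admits in the long run. Almost surely, the frequency of collisions vanishes, and the active sources form an independent set that moves by token sliding within a class of sets none of which can be enlarged. Every such class occurs with positive probability. It follows that on claw-free graphs, and on graphs with no induced even cycle, the protocol almost surely admits a \emph{maximum} independent set. In particular, when links conflict through common endpoints, it finds a maximum matching. On a graph of interference degree $\kappa\ge2$ it admits at least a fraction $2/\kappa$ of the optimum, and this is tight. All results are asymptotic in time.
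\end{abstract}

\section{Introduction}

Exponential backoff lets sources share a channel using only the outcomes of their own transmissions. Combes, Mathieu and Bonald \cite{cmb} recently argued that its lack of a stationary regime, for aggressive parameters, is useful. Some sources fall silent for very long periods, the others transmit almost without collisions, and the protocol comes to resemble a centralized schedule. They call this \emph{implicit admission control}. On a single channel it is easy to resemble a good schedule, since any one source is as good as any other. In a network, where each source conflicts only with its neighbors, the admitted set has to be chosen, and a poor choice wastes most of the capacity. One might expect backoff to lock into whichever maximal independent set happens to form first.

Our main contribution is to show that it does much better, and to identify exactly what it does. We consider any finite conflict graph, with parameters satisfying $\alpha<p_0^2<1$. For binary backoff this means $0.7072\le p_0<1$, up to rounding, whatever the size of the network. Place a token on each active source. On long time-scales, the protocol behaves as follows:
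\begin{itemize}
\item a blocked source with no active neighbor acquires a token;
\item a blocked source with one active neighbor can take that neighbor's token;
\item a blocked source with two or more active neighbors stays blocked.
\end{itemize}
The number of tokens thus eventually stops decreasing, while the second rule keeps moving them until no sequence of moves can make room for another one. Theorem~\ref{thm:main} makes this precise. For many networks this local search has no suboptimal end point (Corollary~\ref{cor:opt}). For instance, suppose that two links conflict when they share a node. Then exponential backoff, unmodified, finds and uses augmenting paths, and the goodput converges almost surely to $p_0$ times the size of a maximum matching. The meta-stable oscillations observed in \cite{cmb} are the moves of this search.

The three rules are false at the scale of a few slots: a blocked source returns infinitely often, and can then evict all its neighbors at once. The proof shows that such evictions are too short to matter, and that two blocked sources eventually never return together. It is carried out on the exact Markov chain, with no mean-field approximation.

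Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:star} treats stars, which describe the contest between one source and its neighbors. Section~\ref{sec:general} treats general graphs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:rw}

Most performance analyses of exponential backoff follow Bianchi \cite{bianchi} and treat the sources as independent. Exact results mostly concern a single channel. With an infinite population, backoff is unstable \cite{aldous,gl}. With finitely many queues, polynomial backoff is stable because one source captures the channel for long periods \cite{hlr}, and this extends to several servers \cite{gm}.

The closest works are \cite{cmb} and \cite{bb}, which study our model on the complete graph. In \cite{cmb}, two sources are shown to be null recurrent exactly when $p_0\ge\alpha$. For more sources, stability is related to the occupancy of smaller systems, and the admitted set is studied by simulation. Barletta and Borgonovo \cite{bb} give $p_0<\alpha$ as the condition for ergodicity with $N$ sources, and show capture by one source when $p_0^{N-1}\ge\alpha$. They also state that the chain is recurrent for all $p_0<1$. This is incompatible with Section~\ref{sec:general} when $N\ge3$ and $p_0^2>\alpha$, and we use none of their results. On the complete graph, our theorem reduces to capture by one source at a time. The question of how many sources are admitted, and which ones, arises on other graphs, where we know of no earlier exact result.

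Idealized CSMA on a conflict graph is a hard-core model. It concentrates on maximum independent sets as the activation rate tends to infinity, at the price of starvation \cite{ddt,zocca}. Simulated annealing for matchings \cite{sh} is similar. In these models, carrier sensing or the algorithm itself excludes conflicts, and optimality requires a parameter to diverge. Here conflicts do occur and the parameters are fixed. Distributed algorithms with minimal signaling usually aim at \emph{maximal} independent sets \cite{afek}, which guarantee a fraction $1/\kappa$ of the optimum, where $\kappa$ is the interference degree \cite{ckls}.

Token sliding was introduced as a reconfiguration problem by Hearn and Demaine \cite{hd}. Reconfiguration is studied in \cite{bkw} for claw-free graphs and in \cite{kmm} for graphs with no induced even cycle. The counting in Corollary~\ref{cor:opt} is a standard argument for augmenting paths and local search \cite{berge,hs,kmm}. What is new is that exponential backoff carries out this search.

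\section{Model}\label{sec:model}

\subsection{Exponential Backoff on a Conflict Graph}

The sources are the vertices of a finite graph $G=(V,E)$, and each always has a packet to send. Source $v$ has a \emph{level} $X_v(t)\in\NN=\{0,1,\dots\}$ at the start of slot $t\ge0$. Given the past, the sources transmit independently, $v$ with probability $p_0\alpha^{X_v(t)}$, where $p_0,\alpha\in(0,1)$. A transmission \emph{collides} if a neighbor transmits in the same slot, and then the level increases by one. Otherwise it \emph{succeeds} and the level is reset to $0$. A silent source keeps its level.

The process $X(t)$ is a Markov chain on $\NN^V$. The \emph{active set} is $A(t)=\{v:X_v(t)=0\}$. The \emph{goodput} up to time $T$ is the number of successes in the first $T$ slots, divided by $T$. Throughout, we assume
\begin{equation}\label{eq:assume}
\alpha<p_0^2<1 .
\end{equation}
We write $p=p_0$, $\eps=1-p$ and $p=\alpha^\beta$, so that \eqref{eq:assume} reads $0<\beta<1/2$.

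\subsection{Slides and Terminal Classes}

Let $I$ be an independent set and $v\notin I$. If $v$ has no neighbor in $I$, passing to $I\cup\{v\}$ is an \emph{addition}. If $v$ has exactly one neighbor $w$ in $I$, passing to $(I\setminus\{w\})\cup\{v\}$ is a \emph{slide}. Slides are reversible, so they partition the independent sets into \emph{classes}. All members of a class $\cC$ have the same size $k(\cC)$. A class is \emph{terminal} if none of its members allows an addition.

For example, on the path with three vertices, the middle vertex alone is a maximal independent set. Its class is not terminal, since the token can slide to one end and free the other.

\subsection{Conventions}

We write $\sigma\sim\Geo(r)$ if $\PP(\sigma=t)=r(1-r)^t$ for $t\ge0$. If $\sigma$ is independent of a sequence of events $(E_t)$, then
\begin{equation}\label{eq:geo}
\PP(E_\sigma)=r\,\EE\,\#\{t\le\sigma: E_t\text{ occurs}\}.
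\end{equation}
Positive constants $c,C$ may depend on $p$, $\alpha$ and the graph, and may change from line to line. We often use L\'evy's conditional Borel--Cantelli lemma: almost surely, infinitely many of a sequence of adapted events occur if and only if their conditional probabilities have an infinite sum.

\section{Long-Term Behavior: The Case of Stars}\label{sec:star}

\subsection{Settled States}

Consider a star with a center and $d\ge1$ leaves. For $d\ge2$, a state is \emph{settled} if all leaves are at level $0$, and the center is then called the \emph{hole}. For $d=1$, a state is settled if one of the two sources is at level $0$, and the hole is the other one (the center if both are at level $0$). The level of the hole is the \emph{depth}, and the other $d$ sources are the \emph{tokens}. In a settled state, a transmission of the hole collides with probability
\[
c_d=1-\eps^d=\alpha^{\beta_d},\qquad 0<\beta_d\le\beta .
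\]

\begin{thm}\label{thm:star}
For each $d\ge1$ there is $\delta>0$ with the following property. Start the star with its leaves at levels at most $\ell_0$ and its center at any level, and let $\sigma\sim\Geo(r)$ be independent of it. There is $C=C(d,\ell_0)$ such that:
\begin{itemize}
\item[(a)] for all $h\ge0$,
\[
\PP\big(X(\sigma)\text{ is not settled with depth}\ge h\big)\le C\big(r^\delta+(r\alpha^{-h})^{1-\beta}\big);
\]
\item[(b)] if $d\ge2$ and $r\ge p\alpha^x$, the probability that some leaf reaches level $x$ by time $\sigma$ is at most $Cr^\delta$.
\end{itemize}
\end{thm}

Thus a center with two or more leaves loses the contest in the long run, although it succeeds infinitely often. The theorem rests on a bound for the first time $\tau$ at which the state is settled.

\begin{lem}\label{lem:settle}
For each $d\ge1$ there is $\gamma\in(\beta_d,1]$ such that, from any state with leaves at levels at most $\ell_0$, we have $\EE\tau^\gamma\le C(d,\ell_0)$. If $d\ge2$, the probability that some leaf reaches level $x$ by time $\tau$ is at most $C(d,\ell_0)\alpha^{\gamma x}$.
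\end{lem}

The strict inequality $\gamma>\beta_d$ is the essential point. We prove the two statements together by induction on $d$. Section~\ref{sec:l2t} deduces the theorem for $d$ from the lemma for $d$. Section~\ref{sec:t2l} deduces the lemma for $d$ from the theorem for smaller stars.

\subsection{Proof: The State at a Geometric Time}\label{sec:l2t}

An \emph{episode} is a maximal interval of times at which the state is not settled. Except for a possible initial one, each episode is opened by a transmission of the hole and begins with the tokens at levels at most $1$. So Lemma~\ref{lem:settle} applies to it, after exchanging the two sources if necessary when $d=1$.

\step{Step 1: Transmissions of the hole}
Let $m\ge0$ be the integer with $\alpha^m\le r<\alpha^{m-1}$. Let $N_y$ count the slots $t\le\sigma$ in which the state is settled with depth $y$ and the hole transmits. Clearly $\sum_{y\ge m}\EE N_y\le p\alpha^m/r\le1$.

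Suppose that the hole transmits at depth $y<m$, and consider the following scenario. This transmission and the next $m-y-1$ transmissions of the hole collide. After each of them, the hole stays silent until all tokens are back at level $0$. Finally, at level $m$, it stays silent up to slot $\sigma$.

Each collision has probability $c_d$. The silence after a collision leading to level $j$ has probability at least $\max(c,1-C\alpha^j)$, and the product of these numbers over $j\ge1$ is positive. The final silence has probability at least $c$, since $p\alpha^m\le r$. So the scenario has probability at least $c\,c_d^{m-y}$. When it occurs, no later slot counts in $N_y$. Hence
\begin{equation}\label{eq:Ny}
\EE N_y\le C c_d^{\,y-m}\qquad(y<m).
\end{equation}

\step{Step 2: Episodes}
By Step 1, the expected number of episodes that begin by time $\sigma$ is at most $Cc_d^{-m}\le Cr^{-\beta_d}$. Since $\sigma$ is memoryless, each contains $\sigma$ with conditional probability at most $\EE\min(1,r\tau)\le Cr^\gamma$. So $X(\sigma)$ is unsettled with probability at most $Cr^\delta$, where $\delta=\gamma-\beta_d$. In the same way, the probability in (b) is at most $Cr^{-\beta_d}\alpha^{\gamma x}\le Cr^\delta$.

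\step{Step 3: Depth}
By \eqref{eq:geo} and \eqref{eq:Ny}, the probability that $X(\sigma)$ is settled with depth $y<m$ is
\[
\frac{r\,\EE N_y}{p\alpha^y}\le C\alpha^{(m-y)(1-\beta_d)}\le C\alpha^{(m-y)(1-\beta)}.
\]
Summing over $y<h$ proves (a) for $h\le m$. For $h>m$ the bound in (a) is trivial. \qed

\subsection{Proof: The Settling Time}\label{sec:t2l}

\step{Two sources}
Let $d=1$, and suppose that the lower level is $j\ge1$. The next slot with a transmission comes after a mean time of at most $\alpha^{-j}/p$. It is a collision with probability at most $\alpha^j$, and otherwise it settles the pair. Hence $\EE\tau\le p^{-1}\sum_{i\ge0}\alpha^{-\ell_0-i+i(i-1)/2}<\infty$, and we take $\gamma=1$.

We need two more facts about the pair.
\begin{itemize}
\item[(F1)] Start with the leaf at level $0$ and the center at level $y$. With probability $1-O(\alpha^y)$, the leaf is at level $0$ at every transmission of the center, up to and including the center's first success. Moreover, the highest level of the leaf before the pair hits $(0,0)$ is tight, uniformly in $y$.
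\item[(F2)] Start with both levels below $x$. The probability that level $x+1$ is reached before the pair is settled with depth $x$ is $O(\alpha^x)$.
\end{itemize}
For (F1), after a collision that takes the center to level $j$, it transmits again before the leaf is back at $0$ with probability $O(\alpha^j)$. Sum this over $j>y$. This also gives tightness for large $y$. For each fixed $y$, tightness holds because the two-source chain is recurrent for all $p,\alpha\in(0,1)$ \cite[Theorem 1]{cmb}.

For (F2), consider an unsettled state whose higher level is $x$. The next slot with a transmission is a collision with probability at most $\alpha^x$. With probability at least $\eps/2$, the lower source transmits alone in that slot, which settles the pair with depth $x$.

\medskip
From now on $d\ge2$, and Theorem~\ref{thm:star} is known for smaller stars. Let $M$ denote the highest level of a leaf.

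\step{Step 1: Stages}
Fix integers $x>\ell\ge1$. \emph{Stage $x$} starts from a state with $M\le x$, and comes with an independent alarm that rings in each slot with probability $\alpha^x/\ell$. The stage ends \emph{well} as soon as $M\le\ell$. It ends \emph{badly} if, before that, $M$ reaches $x+1$ or the alarm rings. Let $\phi$ be the probability of a bad ending, as a function of $\ell$, $x$ and the initial state.

The \emph{value} of a family of states is the upper limit, as $\ell\to\infty$, of the supremum of $\phi$ over $x>\ell$ and over the states of the family with $M\le x$. We consider three values:
\begin{itemize}
\item $\mu$, for states with a leaf at level $0$;
\item $\nu$, for states with a leaf at level $0$ and the center at level at least $x$;
\item $Q$, for states with at most one leaf at level $x$.
\end{itemize}
To bound a value, we follow a sequence of triples $(\ell,x,\text{state})$ with $\ell\to\infty$. Passing to a subsequence, we may assume that the level of each leaf is either bounded or divergent. Every waiting period below ends at the latest when some leaf of level at most $x$ transmits. The alarm therefore rings during it with probability $O(1/\ell)$, and we do not mention it again.

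\step{Step 2: Two low leaves}
We claim that $\phi\to0$ if $j\ge2$ leaves have bounded levels. We use downward induction on $j$. For $j=d$, we have $\phi=0$ once $\ell$ is large.

For $j<d$, let $\sigma$ be the first slot in which a divergent leaf transmits. Then $\sigma\sim\Geo(r)$, with $r\to0$ and $r\ge p\alpha^x$. Until $\sigma$, the center and the $j$ bounded leaves evolve as an isolated star, independent of $\sigma$. By Theorem~\ref{thm:star}, with probability $1-o(1)$ none of these leaves reaches level $x$, all are at level $0$ at time $\sigma$, and the center is silent in slot $\sigma$. The next state then has at least $j+1$ leaves at level $0$, and the induction hypothesis applies.

\step{Step 3: One low leaf}
From any state, wait for a slot in which some leaf transmits. The center is silent in that slot with probability at least $\eps$, whichever leaves transmit, and then a leaf is reset to $0$. Hence every state has value at most
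\[
\bar\mu=p+\eps\mu .
\]
The same bound holds if we condition on some leaves transmitting in the first slot. Note that $\nu\le\mu\le\bar\mu$.

Now let a leaf $z$ be at level $0$. By Step 2 we may assume that the other leaves diverge. Let $\sigma\sim\Geo(r)$ be the first slot in which one of them transmits. Again $r\to0$ and $r\ge p\alpha^x$. Until $\sigma$, the center and $z$ form an isolated pair.

Suppose first that the center is at level at least $x$, and discard the exceptional event in (F1). In each slot, the center then succeeds with probability at most $\eps p\alpha^x\le\eps r$. So it succeeds before $\sigma$ with probability at most $\eps/(1+\eps)$, leaving a state of value at most $\mu$. Otherwise, it is silent in slot $\sigma$ with probability $1-o(1)$. Then $z$ is at level at most $1$, another leaf is at level $0$, and Step 2 applies. Therefore
\begin{equation}\label{eq:nu}
\nu\le\frac{\eps\mu}{1+\eps}.
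\end{equation}

Suppose next that the center is below level $x$. Let $T$ be the first time at which the pair is settled with depth $x$, and let $S=\min(T,\sigma)$. By (F2), with probability $1-o(1)$ the leaf $z$ does not exceed level $x$ up to time $S$. By Theorem~\ref{thm:star}(a), with probability $1-o(1)$ the pair is settled at time $S$, and its depth tends to infinity in probability.

The hole at time $S$ is $z$ with probability at most $1/2+o(1)$. Indeed, if the pair has not yet visited $(0,0)$, this event has probability $o(1)$ by (F1), and after such a visit the two sources are exchangeable. There are three cases.
\begin{itemize}
\item If the hole is $z$, the value is at most $\bar\mu$.
\item If the hole is the center and $T\le\sigma$, the value is at most $\nu$.
\item If the hole is the center and $\sigma<T$, the center is silent in slot $\sigma$ with probability $1-o(1)$, and Step 2 applies.
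\end{itemize}
Hence $\mu\le(\bar\mu+\nu)/2$. Together with \eqref{eq:nu}, this gives $\mu\le(1-\eps^2)/(2-\eps^2)$, that is,
\begin{equation}\label{eq:mu}
1-\bar\mu=\eps(1-\mu)\ge\frac{\eps}{2-\eps^2}.
\end{equation}

\step{Step 4: The gap}
Suppose that at most one leaf is at level $x$, and wait for a slot in which some leaf transmits. Since $d\ge2$, some leaf has level at most $x-1$. So a leaf of level $x$ transmits in that slot with probability at most $\alpha/(1+\alpha)+o(1)$. If the center is silent, the value is at most $\mu$. If the center transmits but no leaf of level $x$ does, the value is at most $\bar\mu$. Therefore
\[
Q\le\eps\mu+p\,\frac{\alpha+\bar\mu}{1+\alpha},
\qquad\text{that is,}\qquad
1-Q\ge(1-\bar\mu)\Big(1+\frac{p}{1+\alpha}\Big).
\]
Since $\alpha<p$, we have
\[
1+\frac p{1+\alpha}>1+p-p^2>1+p-3p^2+p^3=\eps(2-\eps^2).
\]
By \eqref{eq:mu}, it follows that $Q<1-\eps^2=c_2\le c_d$. Choose $q$ and $\gamma$ such that
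\[
\max(Q,\alpha)<q<\alpha^\gamma<c_2 .
\]
Then $\beta_d<\gamma<1$.

\step{Step 5: Summation}
Fix $\ell\ge\ell_0$ so large that $\phi\le q-d\alpha^\ell$ for all $x>\ell$ and all states with at most one leaf at level $x$. An excursion of $M$ above $\ell$ starts at $M=\ell+1$. Cover it by stages $\ell+1,\ell+2,\dots$, starting the next stage whenever one ends badly. Let $\pi_x$ be the probability that stage $x$ starts.

Given that some leaf of level $x$ collides in a slot, a second one does so with probability at most $d\alpha^x$. So stage $x+1$ starts with two leaves at level $x+1$ with probability at most $d\alpha^x\pi_{x+1}$. Hence $\pi_{x+2}\le q\pi_{x+1}$, and $\pi_x\le Cq^x$.

The excursion reaches level $x$ only if stage $x$ starts, which has probability at most $C\alpha^{\gamma x}$. Because of the alarm, stage $x$ has mean length at most $\ell\alpha^{-x}$. By subadditivity of $t\mapsto t^\gamma$ and Jensen's inequality, the length of the excursion has a moment of order $\gamma$ bounded by $C\sum_x q^x\alpha^{-\gamma x}<\infty$.

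Finally, from any state with $M\le\ell$, the next state is settled with probability at least $\eps(p\alpha^\ell)^d$. So the expected number of slots with $M\le\ell$ before $\tau$ is bounded, and each is followed by at most one excursion. Both assertions of Lemma~\ref{lem:settle} follow. \qed

\section{Long-Term Behavior: General Case}\label{sec:general}

\subsection{The Admitted Sets}

\begin{thm}\label{thm:main}
Assume $\alpha<p_0^2<1$. Let $G$ be any finite graph and $X(0)$ any state. Almost surely, there is a terminal class $\cC$ such that:
\begin{itemize}
\item[(i)] along a set of slots of density one, $A(t)\in\cC$ and the levels of all sources outside $A(t)$ tend to infinity;
\item[(ii)] the fraction of slots containing a collision tends to $0$, and the goodput tends to $p_0k(\cC)$;
\item[(iii)] for every $J\in\cC$, the set of slots with $A(t)=J$ has upper density one.
\end{itemize}
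Conversely, every terminal class is the value of $\cC$ with positive probability.
\end{thm}

The possible limits of the goodput are therefore exactly the numbers $p_0k(\cC)$ with $\cC$ terminal. Part (iii) describes the meta-stability. If $\cC$ has several members, the network oscillates between them forever, and each in turn dominates the whole history. The total goodput converges, but the individual shares then do not all converge. A source that belongs to no member of $\cC$ has zero goodput in the limit.

Let $k^\star$ be the size of a maximum independent set. No scheme can have goodput above $k^\star$. The \emph{interference degree} is the largest size of an independent set contained in the neighborhood of one vertex. A graph is \emph{claw-free} if its interference degree is at most $2$.

\begin{cor}\label{cor:opt}
Assume $\alpha<p_0^2<1$.
\begin{itemize}
\item[(a)] If $G$ is claw-free, or has no induced cycle of even length, then almost surely $A(t)$ is a maximum independent set along a set of slots of density one, and the goodput tends to $p_0k^\star$.
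\item[(b)] If $G$ has interference degree at most $\kappa$, where $\kappa\ge2$, the limiting goodput is almost surely at least $2p_0k^\star/\kappa$. On $K_{2,\kappa}$, equality holds with positive probability.
\end{itemize}
\end{cor}

Part (a) covers trees, interval graphs and all other chordal graphs. It also covers line graphs, whose independent sets are the matchings of the underlying network. On all these graphs, one choice of parameters, with $p_0$ close to $1$, brings the goodput arbitrarily close to the centralized optimum. Part (b) doubles the guarantee given by an arbitrary maximal independent set.

\medskip\noindent{\bf Proof of Corollary~\ref{cor:opt}.}
Let $\cC$ be terminal and let $J$ be a maximum independent set. Choose $I\in\cC$ maximizing $|I\cap J|$. Each $v\in J\setminus I$ has a neighbor in $I$, and all such neighbors lie in $I\setminus J$. There must be at least two, since otherwise a slide would increase $|I\cap J|$. So the number $e$ of edges between $J\setminus I$ and $I\setminus J$ satisfies
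\[
2|J\setminus I|\le e\le\kappa|I\setminus J| .
\]
This gives $|J|\le\kappa|I|/2$, and $|I|=k^\star$ when $\kappa=2$. If $G$ has no induced even cycle, these edges form a forest. Then $e\le|J\setminus I|+|I\setminus J|$, and again $|I|=k^\star$. In $K_{2,\kappa}$, the side with two vertices forms a terminal class by itself. Now apply Theorem~\ref{thm:main}. \qed

\medskip
The rest of this section proves Theorem~\ref{thm:main}. We first add a disjoint triangle to $G$. This does not affect the other sources. The terminal classes of the new graph are obtained from those of $G$ by adding any one vertex of the triangle, so (i), (iii) and the converse transfer back to $G$. The benefit is that every independent set now misses at least two vertices. Let $n$ be the new number of vertices.

Part (ii) follows from (i). In the slots described in (i), the conditional probability of a collision tends to $0$, and the conditional mean number of successes tends to $pk(\cC)$. The strong law for bounded martingale differences concludes.

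\subsection{Proof: Decomposition into Rounds}

\step{Step 1: Constants}
Let $\delta$ be valid in Theorem~\ref{thm:star} for all $d\le n$. Fix $a\in(1/2,1)$ such that $\theta_0=(1-a)(1-\beta)\le\delta$. Since $\beta<1/2$, we can fix $\eta>0$ such that $\theta=\theta_0-\eta>(1-a)/2$, and then $s$ such that
\[
\frac12<s<\min\Big(1-\beta,\ \frac{a+\theta}{1+a}\Big).
\]
Put $\rho=\alpha^s$. The last bound on $s$ gives
\begin{equation}\label{eq:rho}
\alpha^{y+\theta L}\le\rho^{y+L}\qquad\text{whenever }y\ge aL\ge0 .
\end{equation}

We keep track of an independent set $I$ of \emph{tokens}, and call the other sources \emph{holes}. We denote by $y\le L$ the two lowest levels of holes, counted with multiplicity. A state is \emph{regular} if its active set is $I$ and $y\ge aL$.

\step{Step 2: Repairs}
Suppose that all tokens have level at most $1$ and that $L\ge1$. A \emph{repair} observes the chain until it is regular again, unless a \emph{failure} is declared first. It is made of phases. Let $v$ be a lowest hole, and let $y$ and $L$ refer to the start of the phase.
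\begin{itemize}
\item[(R1)] If $y\ge aL$, wait until all tokens are at level $0$. This ends the repair. The phase fails if a hole transmits meanwhile.
\item[(R2)] If $y<aL$ and $v$ has no neighbor in $I$, wait until $v$ transmits. The phase fails if another hole transmits in that slot or earlier. Otherwise $v$ succeeds and joins $I$, and a new phase starts.
\item[(R3)] If $y<aL$ and $v$ has neighbors in $I$, consider the star formed by $v$ and these neighbors. Wait until this star is settled with depth at least $aL$ and all other tokens are at level $0$. This ends the repair. The phase fails if a source of level at least $L$ transmits meanwhile. If the star has one leaf, and that leaf ends as its hole, update $I$ by the corresponding slide.
\end{itemize}
In (R3) the other holes are silent, so the star evolves in isolation, and its final depth lies in $[aL,L]$.

A repair that does not fail therefore ends in a regular state, and changes $I$ only by additions and slides. On the multiset of hole levels, it can only delete elements and raise one element, and it never raises the maximum. There are at most $n$ phases, and $L$ does not decrease from one phase to the next.

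Let $W$ be the number of slots of a phase. The \emph{cost} of the phase is $\alpha^{(1-\eta)L}W$, plus $1$ if it fails. We claim that
\begin{equation}\label{eq:repair}
\EE[\text{total cost of a repair}]\le C\alpha^{\theta L}.
\end{equation}
In (R1), $\EE W\le C$, and each slot causes a failure with probability at most $n\alpha^{aL}$. This suffices, since $\theta\le\min(a,1-\eta)$.

In (R2) and (R3), each slot causes a failure with probability at most $n\alpha^L$. So it suffices to show that $\alpha^L\EE W\le C\alpha^{\theta_0L}$. In (R2) this follows from $\EE W\le\alpha^{-aL}/p$.

In (R3), let $\sigma\sim\Geo(r)$ be the first slot in which a hole other than $v$ transmits, so that $p\alpha^L\le r\le n\alpha^L$. Let $T$ be the time at which the waiting condition is first met in the system with these holes removed. By \eqref{eq:geo} and Theorem~\ref{thm:star}(a),
\[
r\,\EE W\le r\,\EE\min(T,\sigma+1)=\PP(\sigma<T)\le C\big(r^\delta+(r\alpha^{-aL})^{1-\beta}+r\big)\le C\alpha^{\theta_0L}.
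\]
The term $r$ accounts for tokens outside the star that are not yet at level $0$. This proves \eqref{eq:repair}.

\step{Step 3: Rounds}
A \emph{round} starts from a regular state $x$. Wait for the first slot in which a hole transmits. The slots up to and including this one are \emph{waiting slots}, and the state is $x$ at the start of each. If two or more holes transmit, the round fails, at cost $1$. Otherwise one hole $v$ transmits. Let $d$ be its number of neighbors in $I$.
\begin{itemize}
\item If $d=0$, then $v$ succeeds and joins $I$.
\item If $d\ge1$, then $v$ remains a hole. Its level becomes $x_v+1$ with probability $c_d\ge p$, and $0$ otherwise.
\end{itemize}
The round then ends with a repair, whose cost and possible failure it inherits.

Let $R=\sum_{v\notin I}\alpha^{x_v}$, so that $\alpha^y\le R\le n\alpha^y$. Write $p_w=p\alpha^{x_w}$. With all indices ranging over holes, we have $1-\prod_w(1-p_w)\ge(\sum_wp_w)\prod_{w\ne v}(1-p_w)$. Hence
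\begin{equation}\label{eq:sole}
\PP(v\text{ is the only hole to transmit in the last waiting slot})\le\alpha^{x_v}/R .
\end{equation}

Two or more holes transmit with probability at most $C\alpha^L\le C\alpha^{y+L}/R$. If a designated lowest hole transmits alone, the repair starts with second lowest level at least $L$. If another hole transmits alone, the repair starts with second lowest level at least $y$. By \eqref{eq:rho}, \eqref{eq:repair} and \eqref{eq:sole},
\begin{equation}\label{eq:round}
\EE[\text{cost of the round}]\le\frac CR\big(\alpha^{y+L}+\alpha^{y+\theta L}+\alpha^{L+\theta y}\big)\le\frac CR\,\rho^{y+L}.
\end{equation}

A \emph{run} is a sequence of consecutive rounds, stopped at the first failure. It \emph{survives} if there is no failure. We equip it with an auxiliary clock, which holds each regular state for an independent exponential time of rate $R$ and then performs the round. This defines a continuous-time Markov chain $\xi(u)$, $u\ge0$, with jump rates at most $n$. It is sent to a cemetery state upon failure.

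\subsection{Proof: Survival}

We compare the holes with independent copies of a single source. The idea is the classical one that two independent renewal processes with tail index below $1/2$ meet only finitely often.

\step{Step 1: A single source}
Let $Y(u)$ be the chain on $\NN$ that jumps from $x$ to $x+1$ at rate $p\alpha^x$, and to $0$ at rate $\eps\alpha^x$. Let $g_x(u)=\EE_x\rho^{Y(u)}$.

The chain is stochastically monotone: in a coupling of two copies, every reset of the upper one can be matched by a reset of the lower one. So $g_x(u)$ is non-increasing in $x$, and $g_0(u)$ is non-increasing in $u$.

The drift of $\alpha^{-Y}$ is at most $1/\alpha$. The drift of $(\rho/\alpha)^Y$ is at least $(p\rho/\alpha-1)\rho^Y$, and $p\rho>\alpha$ because $s<1-\beta$. Dynkin's formula and Jensen's inequality give
\[
c\,u\,g_0(u)\le c\int_0^ug_0\le\EE_0\,\alpha^{-(1-s)Y(u)}\le(1+u/\alpha)^{1-s}.
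\]
Thus $g_0(u)\le C(1+u)^{-s}$. Also $g_x(u)\le\rho^x+u\alpha^x$. Since $2s>1$, dominated convergence shows that
\[
\Gamma(x)=\int_0^\infty g_x(u)^2\,du
\]
is finite and tends to $0$ as $x\to\infty$.

\step{Step 2: Comparison}
For $j\in\{1,2\}$, define
\[
\Psi_u(x)=\sum_{B}\prod_{v\in B}g_{x_v}(u),
\]
where $B$ ranges over the sets of $j$ holes. Put $\Psi_u=0$ at the cemetery. This non-negative function depends only on the multiset of hole levels. It does not increase when a level is raised or deleted, and hence does not increase during a repair.

Write $x^{v,i}$ for this multiset with the level of $v$ replaced by $i$. By \eqref{eq:sole}, $c_d\ge p$ and monotonicity, the generator of $\xi$ applied to $\Psi_u$ is at most
\[
\sum_{v\notin I}\alpha^{x_v}\big[p\,\Psi_u(x^{v,x_v+1})+\eps\,\Psi_u(x^{v,0})-\Psi_u(x)\big]=\partial_u\Psi_u(x).
\]
The equality is the backward equation for $Y$. So $\Psi_{u-u'}(\xi(u'))$, $0\le u'\le u$, is a supermartingale. If the run starts with lowest hole level $y_0$, then
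\begin{equation}\label{eq:compare}
\EE\,\rho^{y(\xi(u))}\le n\,g_{y_0}(u),\qquad
\EE\,\rho^{y(\xi(u))+L(\xi(u))}\le n^2g_{y_0}(u)^2,
\end{equation}
where both integrands are taken to be $0$ at the cemetery.

Rounds occur at rate $R$. By \eqref{eq:round} and \eqref{eq:compare},
\begin{equation}\label{eq:total}
\EE[\text{total cost of the run}]\le C\,\EE\sum_{\text{rounds}}\frac{\rho^{y+L}}R\le C\,\Gamma(y_0).
\end{equation}
In particular, the run fails with probability at most $C\Gamma(y_0)$. Moreover $\rho^{y+L}/R\ge\rho^L/n$, so along the rounds of a surviving run, $L\to\infty$ and $y\ge aL\to\infty$ almost surely.

\step{Step 3: Some run survives}
Fix a large integer $K$. In an arbitrary state, let $U$ be the set of sources below level $K$, and let $I$ be a maximal independent subset of $U$. With probability at least $c(K)$, exactly the sources of $U$ transmit in each of the next $K$ slots, and then exactly those of $I$ transmit. Now $I$ is at level $0$, and all other levels are at least $K$.

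Perform a repair and start a run. By \eqref{eq:repair} and \eqref{eq:total}, the probability of a failure is at most $C\alpha^{\theta K}+C\Gamma(K)$, which is at most $1/2$ for large $K$. An attempt that does not work out ends at a finite stopping time, and we then make a new one. Almost surely, one attempt leads to a surviving run.

In this run, $|I|$ never decreases, so it is eventually equal to some $k$. From then on $I$ changes only by slides, and stays in one class $\cC$.

\step{Step 4: Repairs have density zero}
By the Borel--Cantelli lemma, there are only finitely many slots $t$ in which a source transmits while $\alpha^{X_v(t)}<t^{-1-\eta}$. Hence, almost surely, there is a random $c>0$ with $\alpha^{X_v(t)}\ge c\,t^{-1-\eta}$ for all $v$ and all $t\ge1$.

In a repair slot, $L$ is the current level of some source. So a repair slot $t\ge 1$ costs at least $c\,t^{-(1-\eta^2)}\ge c/t$. The total cost is finite by \eqref{eq:total}. By Kronecker's lemma, the repair slots have density zero.

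In all late waiting slots, $A(t)\in\cC$, and $y\to\infty$ along them. This proves (i), except that we have not yet shown that $\cC$ is terminal.

\subsection{Proof: Exploration of the Class}

A prescribed slide can be very unlikely if the source that must make it has a much higher level than the other holes. We therefore look for times at which all holes have comparable levels. Call slot $t$ \emph{$(I,D)$-balanced} if $A(t)=I$ is independent and, for some $\Lambda\ge t$,
\[
\Lambda/D\le\alpha^{-X_v(t)}\le D\Lambda\qquad\text{for all }v\notin I .
\]
Let $\cB$ be the random family of sets $I$ such that, for some integer $D$, infinitely many slots are $(I,D)$-balanced.

\step{Step 1: $\cB$ meets $\cC$}
Consider a round that starts in slot $t_0$. Choose an integer $h$, at least as large as every level, such that $\Lambda_0=\alpha^{-h}\ge t_0$. Let the auxiliary clock advance by $\Lambda_0$. For a constant $K$, we have three bounds.
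\begin{itemize}
\item By \eqref{eq:compare}, the run is still alive and has $y\le h-K$ with probability at most $n\rho^{K-h}g_0(\Lambda_0)\le C\rho^K$.
\item Repairs do not raise the highest level of a hole. By \eqref{eq:sole}, this level exceeds $h+K$ with probability at most $n\alpha^{h+K}\Lambda_0=n\alpha^K$.
\item A round has at most $n/(pR)$ waiting slots on average. So the completed rounds use more than $K\Lambda_0$ waiting slots with probability at most $n/(pK)$.
\end{itemize}
For large $K$, these bounds sum to at most $1/2$.

Repeat this trial on successive disjoint stretches of the run. On a surviving run, infinitely many trials avoid all three events. Let $t$ be the first slot of the round reached at the end of such a trial. Since repairs have density zero, $t\le t_0+K\Lambda_0+o(t)$. So $t\le2(K+1)\Lambda_0$ for late trials, and slot $t$ is balanced with $D=2(K+1)\alpha^{-K}$, rounded up. As $\cC$ is finite, some member of $\cC$ belongs to $\cB$.

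\step{Step 2: $\cB$ is closed under additions and slides}
Let slot $t$ be $(I,D)$-balanced with scale $\Lambda$, where $t$ is large. Let $v\notin I$ have at most one neighbor in $I$. With conditional probability at least $c(D)$, the source $v$ transmits within $\Lambda$ slots, its neighbor in $I$ (if any) is silent in that slot, and no other source outside $I$ has transmitted by then. If $v$ has no neighbor in $I$, the next slot is $(I\cup\{v\},3D)$-balanced.

If $v$ has one neighbor $w\in I$, then $v$ and $w$ are now both at level $0$. They form an isolated pair for as long as the remaining sources outside $I$ are silent. Let $\sigma\sim\Geo(1/\Lambda)$ be independent of the chain. For a large constant $D'$, with probability at least $1/2$ we have $\sigma\le D'\Lambda$ and the isolated pair is settled after $\sigma$ slots, with
\[
\Lambda/D'\le\alpha^{-\text{depth}}\le D'\Lambda .
\]
The lower bound is Theorem~\ref{thm:star}(a). Violating the upper bound requires a transmission whose probability per slot is at most $1/(\alpha D'\Lambda)$, so it has probability $O(1/D')$.

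By symmetry, with probability at least $1/4$ all this holds and the hole is $w$. Independently, the remaining sources outside $I$ stay silent for $D'\Lambda$ slots with probability at least $c(D,D')$. We then reach a slot that is $((I\setminus\{w\})\cup\{v\},D'')$-balanced, where $D''$ depends only on $D$ and $D'$.

In both cases, the conditional Borel--Cantelli lemma shows that almost surely, if $I\in\cB$, then the new set is also in $\cB$.

\step{Step 3: Conclusion}
Steps 1 and 2 give $\cC\subseteq\cB$. If some member of $\cC$ allowed an addition, then $\cB$ would contain a set of size $k+1$. But in every late slot of the surviving run, $A(t)$ is contained either in the token set, or in the token set together with one hole adjacent to a token. So it is never an independent set of size $k+1$. Hence $\cC$ is terminal, which completes (i).

For (iii), let $J\in\cC$ and $K\ge1$. From a $(J,D)$-balanced slot $t$, with conditional probability at least $c(D,K)$, no source outside $J$ transmits during the next $Kt$ slots. This therefore happens infinitely often. So the slots with $A(t)=J$ have upper density at least $K/(K+1)$, for every $K$.

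For the converse, let $I$ belong to a terminal class. The following sequence has positive probability. The sources transmit one at a time, so that all levels become $0$. Then all sources transmit in $K$ consecutive slots. Then exactly the sources of $I$ transmit. Since $I$ is maximal, the resulting state has $I$ at level $0$ and all other sources at level $K$, so it is regular. For large $K$, the run started there survives with probability at least $1/2$, by \eqref{eq:total}. No addition is ever possible in this run, so $\cC$ is the class of $I$. This proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}

For saturated sources with unbounded backoff and $\alpha<p_0^2<1$, the implicit admission control of exponential backoff is a local search by slides and additions. Its possible outcomes are exactly the terminal classes of the conflict graph. It is optimal on claw-free graphs and on graphs with no induced even cycle, so that in particular it finds maximum matchings.

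Two questions remain open. The first is the range $\alpha<p_0\le\sqrt\alpha$, which contains the values $p_0=2/3$, $\alpha=1/2$ simulated in \cite{cmb}. Our analysis of stars uses only $p_0>\alpha$. The stronger assumption serves to rule out simultaneous returns of two blocked sources, and without it larger contests must be understood. The second question is the time needed to reach a terminal class. Our proof gives no useful bound on it, and such a bound would indicate how much of the effect survives when the backoff is capped.

\end{document}
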